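# Population Size and Step Length for Dynamic Regret in Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic local regret scores an online meta-learner by window averages of the gradients at the initializations it has played. We ask how many initializations must be maintained, and how fast they must move, for a randomly chosen one to have small regret on an arbitrary stream of nonconvex tasks. With $K$ initializations, steps of length at most $\rho$, horizon $T$ and effective window $W$, we prove that the dimension-free minimax expected regret has order
$$T\min\Big\{1,\ \frac1W+\frac1{\rho W}+\frac1K\Big\}.$$
It is attained by linking the initializations in a chain, at one gradient each per round. With high probability, the answer also depends on the inner stepsize $\theta$. For $W=\Theta(T)$ and fixed $\rho$, the best bound that holds with probability $1-\delta$ has order
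$$\min\Big\{T,\ \ln\frac1\delta+\frac{\theta T}{\delta K}+\frac{T}{(\delta K)^{4/3}}\Big\}.$$
At fixed confidence, bounded regret therefore takes $\Theta(T^{3/4})$ initializations without adaptation and $\Theta(T)$ with it.

## 1 Introduction

Gradient-based meta-learning looks for an initialization from which a new task can be learned in a few steps [1]. In its online form [2], tasks arrive one at a time, and the initialization, called the meta-learner, is revised after each of them.

For nonconvex losses, performance is measured through gradients. The local regret of [3] evaluates a window of recent losses at the current point, and [4] brought this measure to meta-learning. The *dynamic* local regret of [5] evaluates each loss at the point where it was incurred, which suits drifting tasks. Nazari and Khorram [6] adopted it for online meta-learning and proposed DTS-AG, an adaptive method that spends $w$ gradients per round on one meta-learner, where $w$ is the window length. They state a regret of $O(\ln T)$ for $w=\Theta(T)$, both in expectation and with high probability.

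One meta-learner turns out to be insufficient. With exact gradients, the methods of [5, 6] are deterministic, and the case $K=1$ of our lower bound shows that their regret can be linear. Later bounds for this measure, obtained in bilevel optimization [7, 8], add the variation of the losses to $T/W$ and so are linear on general streams. The optimal rates in [9] concern either no window or a window evaluated at the current point. Gradient equilibrium [10] asks that the played gradients have a small average. Gradient descent achieves it for restorative losses, but bounded losses need not be restorative. The equivalence of gradient equilibrium with approachability is proved in [11], where it is noted that randomized minimax strategies are generally intractable.

In this paper, we ask what the gradient budget of DTS-AG achieves when it is spread over a population of meta-learners. There are $K$ members, each moves by at most $\rho$ per round, and one of them is drawn at the start and deployed throughout. Theorems 1 and 2 determine the minimax expected regret for all $K$, $\rho$ and windows, with no assumption on how the tasks vary. In the regime of [6], a population of $w$ members with steps of constant length has regret $O(1)$. Theorems 3 and 4 give the high probability rate. There the adaptation step changes the dependence on the population from $K^{-4/3}$ to $K^{-1}$, even when training and test losses coincide. To our knowledge, neither resource has been studied for this regret.

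Several ingredients come from earlier work. Online learners are placed in series in online gradient boosting [12]. Increments chosen by an online learner, with gradients taken at their midpoints, are used for a fixed objective in [13]; see [14] for a momentum version. Drawing a uniform point of a path to exploit a telescoping sum underlies the expected fixed points of [15]. Our potential arguments follow Blackwell [16], and capping weights and abandoning hopeless cases are ideas from boosting [17, 18]. Hard instances that keep switching to a new coordinate appear in [9]. The new elements are a whole path that deforms slowly as the tasks change, and hard tasks that exploit the adaptation step.

**Outline.** Section 2 describes the problem and Section 3 the algorithm. Section 4 gives matching bounds in expectation, Section 5 gives bounds with high probability, and Section 6 concludes. Proofs are in the supplementary material.

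### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $x[i]$ for the $i$th coordinate of $x$, $[K]=\{1,\dots,K\}$, and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive constants that depend only on the parameters $D,L,\gamma,H$ of Assumption 2. They may change from line to line.

## 2 Preliminaries

This section recalls the framework and defines the learners that we compare.

### 2.1 Online Meta-Learning Framework

At round $t\in[T]$, the learner plays $x_t\in\mathbb R^d$. It then meets a task with training loss $f_t^{tr}$ and test loss $f_t^{ts}$, adapts by one gradient step of size $\theta\in[0,1]$, and suffers $\ell_t(x_t)$, where
$$\ell_t(x)=f_t^{ts}\big(x-\theta\nabla f_t^{tr}(x)\big).$$
The case $\theta=0$ is ordinary online learning. The stream of tasks is fixed in advance unless stated otherwise.

Fix $w\in[T]$ and $\alpha\in(0,1]$. Put $a_r=\alpha^r$ for $0\le r<w$ and $a_r=0$ for other $r$, and let $W=\sum_r a_r$. The dynamic local regret [5, 6] is
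$$DLR_w(T)=\sum_{t=1}^T\Big\|\frac1W\sum_r a_r\nabla\ell_{t-r}(x_{t-r})\Big\|^2,$$
where terms with $t-r\le0$ vanish. The regime $w=\Theta(T)$, $\alpha\to1^-$ of [6] has $W=\Theta(T)$.

### 2.2 Populations of Meta-Learners

A **$(K,\rho)$-learner** consists of a deterministic rule and a distribution on $[K]$. From the tasks before round $t$, the rule computes members $x_t^1,\dots,x_t^K$, subject to $\|x_{t+1}^k-x_t^k\|\le\rho$. An index $J$ is drawn once from the distribution, and the learner plays $x_t=x_t^J$.

The rule may use complete knowledge of past tasks and unlimited computation. In particular, every algorithm that uses $b$ random bits in total and takes steps of length at most $\rho$ is a $(2^b,\rho)$-learner.

## 3 Algorithm

We attach a polygonal chain with $K$ links to an anchor $z_t$ and put one member at the midpoint of each link. The anchor can be constant, or it can be the iterate of another online method that does not observe $J$.

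> **Algorithm 1: Chained Meta-Learners**
>
> **Input:** population size $K$, anchors $z_t$, a link rule.
>
> Draw $J$ uniformly from $[K]$ and set $u_1^k=0$ for all $k$. For $t=1,\dots,T$:
>
> 1. Set $y_t^0=z_t$. For $k=1,\dots,K$, set $x_t^k=y_t^{k-1}-u_t^k/2$ and $y_t^k=y_t^{k-1}-u_t^k$.
> 2. Play $x_t^J$ and receive the task.
> 3. For each $k$, obtain an estimate $g_t^k$ of $\nabla\ell_t(x_t^k)$.
> 4. Compute $u_{t+1}^1,\dots,u_{t+1}^K$ by the link rule.

Our first link rule is momentum. Starting from $m_1^k=0$, it sets
$$m_{t+1}^k=\Big(1-\frac1W\Big)m_t^k+\frac1W g_t^k,\qquad u_{t+1}^k=\eta\, m_{t+1}^k.\tag{1}$$

Unlike DTS-AG, the algorithm never revisits an old task. Also, an averaged gradient determines the length and direction of a link, so members move only as fast as these averages change:
$$\big\|(x_{t+1}^k-z_{t+1})-(x_t^k-z_t)\big\|\le\sum_{j=1}^K\|u_{t+1}^j-u_t^j\|.\tag{2}$$

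We use the usual stochastic oracle.

**Assumption 1.** Given the earlier rounds, $g_t^k$ has mean $\nabla\ell_t(x_t^k)$ and variance at most $\sigma^2$. The oracle does not depend on $J$.

## 4 Convergence Analysis in Expectation

The conditions on the losses are those of [4, 6].

**Assumption 2.** Every training and test loss $f$ is *admissible*: it is twice differentiable, $|f|\le D$, $\|\nabla f\|\le L$, $\|\nabla^2f\|\le\gamma$, and $\nabla^2 f$ is $H$-Lipschitz.

**Lemma 1** ([4]). *Under Assumption 2, $|\ell_t|\le D$, and $\ell_t$ is $L'$-Lipschitz and $\gamma'$-smooth, where $L'=(1+\theta\gamma)L$ and $\gamma'=\theta LH+(1+\theta\gamma)^2\gamma$.*

A task can align its gradient with any one link. The next lemma shows that a bounded loss cannot do so along the whole chain.

**Lemma 2.** *Under Assumption 2, for any link rule,*
$$\sum_{k=1}^K\langle\nabla\ell_t(x_t^k),u_t^k\rangle\le2D+\sum_{k=1}^K\mathcal E(\|u_t^k\|),$$
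*where*
$$\mathcal E(r)=\min\Big\{\frac{\gamma'}4r^2,\ \ \frac{\theta LH}4r^2+\frac{(1+\theta\gamma)^3H}{24}r^3\Big\}.$$

**Theorem 1** (Upper bound). *Suppose Assumptions 1 and 2 hold, and let $G^2=L'^2+\sigma^2$. Run Algorithm 1 with rule (1) and $\eta=\min\{1/\gamma',\ \rho W/(2KG)\}$. Then:*

*(a) The regret satisfies*
$$\mathbb E\,DLR_w(T)\le16T\Big(\frac{G^2}W+\frac{8GD}{\rho W}+\frac{4\gamma'D}K\Big).$$

*(b) The left side of (2) is at most $\rho$ in root mean square, and surely if $\sigma=0$.*

*(c) Every member satisfies $\mathbb E\sum_t\ell_t(x_t^k)\le\mathbb E\sum_t\ell_t(z_t)+\rho GT$.*

With exact gradients and a constant anchor, the algorithm is thus a $(K,\rho)$-learner. Part (c) lets it be added to an existing method. Taking $\rho=W^{-1/2}$ and $K=\lceil\sqrt W\rceil$ gives regret $O(T/\sqrt W)$ and raises that method's average loss by only $O(1/\sqrt W)$.

We turn to lower bounds. All hard tasks have equal training and test losses that depend on one coordinate. For an admissible $f:\mathbb R\to\mathbb R$, "the task $f$" means $f^{tr}(x)=f^{ts}(x)=f(x[1])$. Its meta-loss has derivative
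$$\ell'(z)=\big(1-\theta f''(z)\big)\,f'\big(z-\theta f'(z)\big).\tag{3}$$

**Lemma 3.** *Let $0<r\le1$ and let $I\subset\mathbb Z$ be finite and nonempty. There is a task with $\ell'\ge0$ everywhere and $\ell'\ge c\min\{r^2,1/(r|I|)\}$ on $\bigcup_{i\in I}[ir,(i+1)r]$.*

**Lemma 4.** *Let $d\ge w$. There is a random stream on which every algorithm with steps at most $\rho$, however randomized, has with probability at least $1/2$*
$$DLR_w(T)\ge cT\min\Big\{1,\frac1W+\frac1{\rho W}\Big\}.$$

**Theorem 2** (Lower bound). *Let $d\ge w$. For every $(K,\rho)$-learner, some stream satisfying Assumption 2 gives*
$$\mathbb E\,DLR_w(T)\ge cT\min\Big\{1,\ \frac1W+\frac1{\rho W}+\frac1K\Big\}.$$
*The bound $cT/K$ holds for every $d\ge1$ and without a restriction on the steps.*

**Corollary 1.** *For $d\ge w$, the minimax expected regret of $(K,\rho)$-learners is*
$$\Theta\Big(T\min\Big\{1,\frac1W+\frac1{\rho W}+\frac1K\Big\}\Big).$$
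*The rate $O(T/W)$ is attained with $K=\lceil W\rceil$ and $\rho=1$. As $W\to\infty$, it requires $K=\Omega(W)$ and $\rho=\Omega(1)$.*

Exact gradients satisfy the noise assumptions of [5, 6], so the case $K=1$ contradicts the sublinear bounds stated there. In the proof of Theorem 1 of [6], the factor $(2-\alpha^w+\alpha^{w-1})/(1-\alpha)$ is dropped as $\alpha\to1^-$, although it diverges.

Short steps suffice because the tasks do not know which member is deployed.

**Proposition 1.** *If tasks may depend on the previously played points, every algorithm with a fixed initial point and steps at most $\rho$ can be forced to have $DLR_w(T)\ge cT/(1+\rho)^2$.*

Any method whose $O(T/W)$ guarantee covers such reactive streams therefore needs steps of order $\sqrt W$, however much randomness it uses.

## 5 Convergence Analysis with High Probability

The term $T/K$ in Theorem 2 comes from attacking a single member. A guarantee with probability $1-\delta$ may sacrifice $\delta K$ members, and our second link rule does so explicitly. Let $\Lambda=\ln(e/\delta)$ and define $\varepsilon>0$ by
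$$\varepsilon^2=\max\Big\{\frac{27L'^2\Lambda}T,\ \frac{36DL'\Lambda}{\rho T},\ \frac{6\theta LHD}{\delta K},\ \frac{(1+\theta\gamma)^2(4HD^2)^{2/3}}{(\delta K)^{4/3}}\Big\}.\tag{4}$$
If $\varepsilon>L'$, keep all links at zero. Otherwise put
$$\mu=\frac{\varepsilon T}\Lambda,\qquad N(v)=\sqrt{\|v\|^2+\mu^2},\qquad\omega(s)=\min\{e^s,\,1,\,(\Lambda+1-s)_+\}.$$
Member $k$ has a gradient sum and a level,
$$v_t^k=\sum_{j<t}g_j^k,\qquad s_t^k=\frac{N(v_t^k)-\varepsilon(t-1)}\mu-\Lambda-1.$$
The first time its level is at least $\Lambda+1$, the member *retires* and its level is frozen. The links are
$$u_t^k=\frac{4D}\varepsilon\cdot\frac{\omega(s_t^k)}{\delta K+\sum_j\omega(s_t^j)}\,\nabla N(v_t^k).\tag{5}$$

**Theorem 3** (Upper bound). *Suppose Assumption 2 holds and $\delta\in(0,1)$. With exact gradients and a constant anchor, Algorithm 1 with this rule is a $(K,\rho)$-learner. On every stream, all but fewer than $\delta K$ members satisfy*
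$$\max_{t\le T}\Big\|\sum_{j\le t}\nabla\ell_j(x_j^k)\Big\|\le5\varepsilon T.$$
*Hence, with probability at least $1-\delta$, simultaneously for all $w$ and $\alpha$,*
$$DLR_w(T)\le100\,\varepsilon^2T\,(T/W)^2.$$

For $K=T$ and fixed $\rho,\delta$, this gives gradient equilibrium at rate $T^{-1/2}$ without restorativity. The guarantee also extends to minibatches whose sample losses are admissible.

**Corollary 2.** *Suppose instead that $g_t^k=\nabla\hat\ell_t(x_t^k)$, where $\hat\ell_t$ is the meta-loss of a random admissible task shared by all members, and that Assumption 1 holds. Then all steps are at most $\rho$, and $DLR_w(T)\le144\,\varepsilon^2T(T/W)^2$ with probability at least $1-2\delta$.*

The third term of (4) comes from the Hessian in the meta-gradient. The next lemma shows that tasks can exploit it, wherever the members are placed.

**Lemma 5.** *Let $n\ge1$ be an integer. For every set $Z$ of at most $n$ real numbers, there is a random task such that*
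$$\mathbb E\,\ell'(z)\ge c\Big(\sqrt{\theta/n}+n^{-2/3}\Big)\qquad\text{for all }z\in Z.$$

**Theorem 4** (Lower bound). *Let $d\ge w$ and $0<\delta\le1/4$. For every $(K,\rho)$-learner, there is a stream satisfying Assumption 2 on which, with probability greater than $\delta$,*
$$DLR_w(T)\ge c\min\Big\{T,\ \ln\frac1\delta+\frac TW+\frac T{\rho W}+\frac{\theta T}{\delta K}+\frac T{(\delta K)^{4/3}}\Big\}.$$

**Corollary 3.** *Let $W=\Theta(T)$, $d\ge w$ and $\delta\le1/4$. Suppose that at least one of $\rho,\delta$ is bounded below by a positive constant. Uniformly in $\theta\in[0,1]$, the smallest regret that a $(K,\rho)$-learner can guarantee with probability $1-\delta$ is*
$$\Theta\Big(\min\Big\{T,\ \ln\frac1\delta+\frac1\rho+\frac{\theta T}{\delta K}+\frac T{(\delta K)^{4/3}}\Big\}\Big).$$
*For fixed $\rho$ and $\delta$, bounded regret is attainable if and only if $K=\Omega(\theta T+T^{3/4})$.*

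## 6 Conclusion

We determined how population size and step length govern dynamic local regret in online meta-learning. A chain of meta-learners is minimax optimal in expectation. For long windows, a second link rule is optimal with high probability, and the required population depends on the adaptation step.

Three cases remain open. Our lower bound for short steps uses high dimension, and better rates may be possible in fixed dimension. When $\rho$ and $\delta$ both tend to zero, Theorem 3 has the product of $1/\rho$ and $\ln(1/\delta)$, while Theorem 4 has their sum. Finally, these two theorems need not match when $W=o(T)$.

# Supplementary Material

The lower bounds use an elementary fact about the weights $a_r$, stated at the end as Lemma 6.

## Details of Section 4

### PROOF OF LEMMA 2

Drop the index $t$. We show that, for all $x,u$,
$$\big|\ell(x+u/2)-\ell(x-u/2)-\langle\nabla\ell(x),u\rangle\big|\le\mathcal E(\|u\|).\tag{6}$$
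Expanding both values around $x$ leaves two remainders of size at most $\gamma'\|u\|^2/8$. This gives the first bound in $\mathcal E$.

For the second, let $U(x)=x-\theta\nabla f^{tr}(x)$ and $v=(I-\theta\nabla^2f^{tr}(x))u$. Then
$$\|v\|\le(1+\theta\gamma)\|u\|,\qquad\langle\nabla\ell(x),u\rangle=\langle\nabla f^{ts}(U(x)),v\rangle.$$
The points $U(x\pm u/2)$ lie within $\theta H\|u\|^2/8$ of $U(x)\pm v/2$. Replacing the former by the latter changes the difference of test losses by at most $\theta LH\|u\|^2/4$. In the expansion of $f^{ts}(U(x)+v/2)-f^{ts}(U(x)-v/2)$, the quadratic terms cancel, and the remainders total at most $H\|v\|^3/24$. This proves (6).

Sum (6) over the links. The function values telescope to $\ell(y^0)-\ell(y^K)\le2D$. ∎

### PROOF OF THEOREM 1

Let $\lambda=1/W$ and $\beta=1-\lambda$. We have $\mathbb E\|g_t^k\|^2\le G^2$, and so $\mathbb E\|m_t^k\|^2\le G^2$ by convexity. Thus
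$$\mathbb E\|g_t^k-m_t^k\|^2\le4G^2.\tag{7}$$

(a) Put $V_t=\frac1K\sum_k\mathbb E\|m_t^k\|^2$. Lemma 2, unbiasedness and $\eta\gamma'\le1$ give
$$\frac1K\sum_k\mathbb E\langle g_t^k,m_t^k\rangle\le\frac{2D}{\eta K}+\frac{V_t}4.$$
Squaring (1), we obtain
$$V_{t+1}\le\beta^2V_t+2\beta\lambda\Big(\frac{2D}{\eta K}+\frac{V_t}4\Big)+\lambda^2G^2\le\beta V_t+\lambda V,\qquad V:=\frac{4D}{\eta K}+\frac{G^2}W.$$
Since $V_1=0$, it follows that $V_t\le V$ for all $t$.

Extend $m$ and $g$ by zero to nonpositive times. Then $g_t^k=W(m_{t+1}^k-\beta m_t^k)$, so
$$\frac1W\sum_ra_rg_{t-r}^J=\sum_r(a_r-\beta a_{r-1})\,m_{t+1-r}^J.$$
The coefficients satisfy $\sum_r|a_r-\beta a_{r-1}|\le\sum_r|a_r-a_{r-1}|+\lambda W=3$. By Minkowski's inequality, this vector has root mean square at most $3\sqrt V$.

The oracle errors are martingale differences, so their window average has mean square at most $\sigma^2\sum_ra_r^2/W^2\le V$. Each term of $DLR_w(T)$ therefore has expectation at most $16V$. Substituting $\eta$ proves (a).

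(b) The right side of (2) equals $\eta\lambda\sum_j\|g_t^j-m_t^j\|$. By (7), its root mean square is at most $2\eta\lambda KG\le\rho$. If $\sigma=0$, then $\|g_t^j\|,\|m_t^j\|\le G$ surely, and the same bound holds surely.

(c) Let $d_t^j=\|m_t^j\|^2-\langle\nabla\ell_t(x_t^j),m_t^j\rangle$. By (6), smoothness and $\eta\gamma'\le1$,
$$\ell_t(y_t^j)-\ell_t(y_t^{j-1})\le\eta d_t^j,\qquad\ell_t(x_t^j)-\ell_t(y_t^{j-1})\le\tfrac12\eta d_t^j.$$
From (1) and (7),
$$\mathbb E\|m_{t+1}^j\|^2\le\mathbb E\|m_t^j\|^2-2\lambda\,\mathbb Ed_t^j+4\lambda^2G^2.$$
Summing over $t$ gives $\sum_t\mathbb Ed_t^j\le2\lambda G^2T$ for every $j$. Adding the links between $z_t$ and $x_t^k$ bounds the excess loss by $2\eta\lambda KG^2T\le\rho GT$. ∎

### PROOF OF LEMMA 3

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define
$$f(z)=\kappa\int_{-\infty}^z\sum_{i\in I}\psi(y/r-i)\,dy.$$
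At most four summands are nonzero at any point. Hence
$$0\le f\le4\kappa r|I|,\qquad0\le f'\le4\kappa,\qquad|f''|\le C\kappa/r,\qquad|f'''|\le C\kappa/r^2.$$
Take $\kappa=c\min\{r^2,1/(r|I|)\}$ with $c$ small. Then $f$ is admissible, $f'\le r$ and $|f''|\le1/2$. By (3), $\ell'\ge0$ everywhere. If $z\in[ir,(i+1)r]$ with $i\in I$, then $z-\theta f'(z)\in[(i-1)r,(i+1)r]$, where $f'\ge\kappa$. Thus $\ell'(z)\ge\kappa/2$. ∎

### PROOF OF LEMMA 4

Let $c_0=\min\{1/16,D,L,\gamma,H\}$. If both losses of a task equal $c_0\sin(x[i]+\phi)$, its meta-gradient lies along coordinate $i$ and has value $c_0\zeta(x[i]+\phi)$, where
$$\zeta(z)=(1+\theta c_0\sin z)\cos(z-\theta c_0\cos z).$$
This function satisfies
$$|\zeta(z)-\cos z|\le1/8,\qquad\zeta(\pi-z)=-\zeta(z).\tag{8}$$

Divide time into blocks of length $B=\lfloor1/(4\rho)\rfloor+1$. Throughout block $j$, use this task with $i=1+(j\bmod w)$ and an independent uniform phase $\phi_j\in[0,2\pi)$. Blocks that meet the same window use different coordinates.

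Call block $j$ *good* if $|\cos(x_t[i]+\phi_j)|\ge1/2$ in its first round. That iterate is independent of $\phi_j$, so the block is good with probability $2/3$. The learner moves by at most $1/4$ within a block. By (8), throughout a good block $\zeta$ keeps its sign and has modulus at least $1/8$.

Put $A_{t,j}=\sum_{s\in\text{block }j}a_{t-s}$, $Q_j=\sum_{t\le T}A_{t,j}^2$ and $Q=\sum_jQ_j$. Orthogonality gives
$$DLR_w(T)\ge\frac{c_0^2}{64W^2}\sum_{j\text{ good}}Q_j.$$
By Markov's inequality applied to the other blocks, the last sum is at least $Q/3$ with probability at least $1/2$.

Let $t\ge t_0$, with $t_0$ from Lemma 6. The $t_0$ rounds ending at $t$ have total weight at least $W/4$ and meet at most $W/(2B)+2$ blocks. By Cauchy–Schwarz,
$$\sum_jA_{t,j}^2\ge\frac{W^2/16}{W/(2B)+2}\ge\frac{W^2}{40}\min\Big\{1,\frac BW\Big\}.$$
There are at least $T/2$ such $t$, and $B\ge(1+1/\rho)/5$. The claim follows. ∎

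### PROOF OF THEOREM 2

Let $k$ be an index of probability at least $1/K$. Build the stream recursively. At round $t$, the earlier tasks determine $x_t^k$. Use Lemma 3 with $r=1$ and $I=\{\lfloor x_t^k[1]\rfloor\}$. The resulting stream does not depend on $J$, and $\ell_t'(x_t^k[1])\ge c$ in every round. By Lemma 6, member $k$ has regret at least $cT$, so the expected regret is at least $cT/K$.

For the other terms, average over the stream of Lemma 4 and fix a worst realization. The worse of the two streams gives the theorem. ∎

### PROOF OF COROLLARY 1

Combine Theorem 2 with Theorem 1 for $\sigma=0$ and a constant anchor, and with the trivial bound $DLR_w(T)\le L'^2T$. ∎

### PROOF OF PROPOSITION 1

Before round $t$, the adversary knows an interval of length $2\rho$ that contains $x_t[1]$. At most $2\rho+2$ unit cells cover it. Apply Lemma 3 to these cells with $r=1$, and then apply Lemma 6. ∎

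## Details of Section 5

### PROOF OF THEOREM 3

If $\varepsilon>L'$, the claims about steps and gradient sums are immediate. Assume $\varepsilon\le L'$, and set
$$n=\delta K,\qquad\kappa=\frac{2L'}\mu,\qquad\chi(s)=\int_{-\infty}^s\omega(y)\,dy,\qquad\Phi_t=\sum_k\chi(s_t^k),\qquad\Omega_t=\sum_k\omega(s_t^k).$$
The function $N$ is $1$-Lipschitz and $(1/\mu)$-smooth. Each level therefore changes by at most $\kappa$ per round, and (4) gives $\kappa\le2/27$.

*Step 1: one member.* We claim that if $|\tilde s-s|\le\kappa$, then
$$\chi(\tilde s)-\chi(s)\le\omega(s)(\tilde s-s)+\omega(s)\kappa^2.$$
By Taylor's formula, it suffices to show $\omega'(y)\le2\omega(s)$ for almost every $y$ between $s$ and $\tilde s$. For $y>0$ we have $\omega'(y)\le0$. For $y<0$ we have $s\le\kappa\le\Lambda$, so $\omega(s)=e^{\min\{s,0\}}\ge e^{y-\kappa}\ge\omega'(y)/2$.

Together with the smoothness of $N$, the claim gives
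$$\mu\big(\chi(s_{t+1}^k)-\chi(s_t^k)\big)\le\omega(s_t^k)\Big(\langle\nabla N(v_t^k),g_t^k\rangle+\frac{9L'^2}{2\mu}-\varepsilon\Big).\tag{9}$$
For a retired member, both sides vanish. By (4), $9L'^2/(2\mu)\le\varepsilon/6$.

*Step 2: the chain.* Every link has length at most $h=4D/(\varepsilon n)$. The last two terms of (4) give
$$\frac{\theta LH}4h\le\frac\varepsilon6,\qquad\frac{(1+\theta\gamma)^3H}{24}h^2\le\frac\varepsilon6.$$
Thus $\mathcal E(\|u_t^k\|)\le\varepsilon\|u_t^k\|/3$. Multiplying Lemma 2 by $\varepsilon(n+\Omega_t)/(4D)$ and using (5), we get
$$\sum_k\omega(s_t^k)\langle\nabla N(v_t^k),g_t^k\rangle\le\frac\varepsilon2(n+\Omega_t)+\frac\varepsilon3\Omega_t.$$
Sum (9) over $k$. The multiples of $\Omega_t$ cancel, leaving $\mu(\Phi_{t+1}-\Phi_t)\le\varepsilon n/2$. All levels start at $-\Lambda$, so $\Phi_1=n/e$. Hence
$$\Phi_t\le n/e+n\Lambda/2<n(1+\Lambda)\qquad(t\le T+1).$$
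Since $\chi(\Lambda)=1+\Lambda$, at each time fewer than $n$ members have level at least $\Lambda$. Retirement is permanent, so fewer than $n$ members ever retire. Every other member satisfies
$$\|v_t^k\|\le\varepsilon T+\mu(2\Lambda+2)\le5\varepsilon T\qquad(t\le T+1).$$

*Step 3: step length.* On $(-\infty,\Lambda]$, the function $\ln\omega$ is $1$-Lipschitz. If both $s_t^k$ and $s_{t+1}^k$ lie there, the weight of member $k$ changes by at most $2\kappa\,\omega(s_t^k)$. By Step 2, fewer than $2n$ members remain. Their weights change by at most $\kappa$, because $\omega$ is $1$-Lipschitz. Therefore
$$\sum_k|\omega(s_{t+1}^k)-\omega(s_t^k)|\le2\kappa(n+\Omega_t).$$
For $\pi_t^k=\omega(s_t^k)/(n+\Omega_t)$, changing first the numerators and then the denominator gives
$$\sum_k|\pi_{t+1}^k-\pi_t^k|\le\frac2{n+\Omega_t}\sum_k|\omega(s_{t+1}^k)-\omega(s_t^k)|\le4\kappa.$$
Also $\sum_k\pi_t^k\le1$, and $\nabla N(v_t^k)$ changes by at most $L'/\mu$. Consequently,
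$$\sum_k\|u_{t+1}^k-u_t^k\|\le\frac{4D}\varepsilon\Big(4\kappa+\frac{L'}\mu\Big)=\frac{36DL'\Lambda}{\varepsilon^2T}\le\rho.$$
By (2), every step is at most $\rho$.

*Step 4: regret.* For any value of $\varepsilon$, set $v_t^k=0$ for $t\le0$. Summation by parts gives
$$\Big\|\sum_ra_rg_{t-r}^k\Big\|=\Big\|\sum_r(a_r-a_{r-1})v_{t+1-r}^k\Big\|\le2\max_{j\le T+1}\|v_j^k\|.\tag{10}$$
With probability at least $1-\delta$, the right side is at most $10\varepsilon T$ for $k=J$. Divide by $W$, square, and sum over $t$. ∎

### PROOF OF COROLLARY 2

Theorem 3 applies to every realization of the sampled stream. It gives the step bound, and it gives $\max_t\|v_t^J\|\le5\varepsilon T$ with probability at least $1-\delta$.

By [19, Theorem 3.5], a martingale $X_t$ in a Hilbert space that starts at zero and has increments bounded by $b$ satisfies
$$\mathbb P\Big(\max_{t\le T}\|X_t\|\ge r\Big)\le2e^{-r^2/(2Tb^2)}.$$
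Apply this to the accumulated oracle errors of member $J$, with $b=2L'$ and $r=\varepsilon T$. By (4), the failure probability is at most $2e^{-27\Lambda/8}\le\delta$. Outside both failure events, all partial sums of the true gradients have norm at most $6\varepsilon T$. Conclude as in (10). ∎

### PROOF OF LEMMA 5

Apply Lemma 3 with $r=n^{-1/3}$ to at most $n$ cells covering $Z$. This gives $\ell'\ge cn^{-2/3}$ on $Z$, which suffices if $\theta n<1$. For $\theta n\ge1$, we construct a random task with mean derivative at least $c\sqrt{\theta/n}$ on $Z$. The better of the two constructions then proves the lemma.

Let $q=\lceil\sqrt{\theta n}\rceil$, so that $q\le\min\{n,2\sqrt{\theta n}\}$. Consider the integers $j$ whose cell $[j,j+1)$ meets $Z$. Call $j$ *crowded* if $[j-1,j+2)$ contains more than $q$ points of $Z$, and *sparse* otherwise.

*Step 1: crowded cells.* There are at most $3n/q$ of them. Lemma 3 with $r=1$ gives a task with
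$$\ell'\ge0\ \text{everywhere},\qquad\ell'\ge c\sqrt{\theta/n}\ \text{on crowded cells}.\tag{11}$$
If there are none, use the zero task.

*Step 2: a perturbation for each sparse cell.* Fix a sparse $j$. Consider the grid $\tau\mathbb Z$ with $\tau=1/(147q)$, and say that $z$ *touches* the node $v$ if $|z-v|<\tau$. Let $O$ be the set of nodes touched by $Z\cap[j,j+1)$. Let $O_-$ and $O_+$ be the sets of nodes in $(j-1,j)$ and $(j+1,j+2)$, respectively, that no point of $Z$ touches. Each point touches at most two nodes, so
$$1\le|O|\le2q,\qquad|O_\pm|\ge147q-1-2q\ge144q.$$
Since $O\subset[j,j+1]$, its barycenter is a convex combination of the barycenters of $O_-$ and $O_+$. Call the coefficients $\lambda_-$ and $\lambda_+$.

Let $p_j$ interpolate linearly the values $1$ on $O$, $-\lambda_\pm|O|/|O_\pm|$ on $O_\pm$, and $0$ at all other nodes. Then:

- $p_j$ vanishes outside $[j-1,j+2]$ and is $(294q)$-Lipschitz;
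- $-1/72\le p_j\le1$, with $p_j\ge0$ on $Z$ and $p_j=1$ on $Z\cap[j,j+1)$;
- $\int p_j(z)\,dz=\int z\,p_j(z)\,dz=0$.

Put $\kappa=c_2/q$, where $c_2$ is a small constant chosen below. By the last property, there is a function $P_j$ supported in $[j-1,j+2]$ with $P_j''=-\kappa p_j$. It satisfies $|P_j|\le9\kappa$, $|P_j'|\le3\kappa$ and $|P_j''|\le\kappa$, and $P_j''$ is $(294c_2)$-Lipschitz.

*Step 3: the random task.* Take $c_0$ from the proof of Lemma 4. Fix a smooth $9$-periodic function $F$ whose derivative equals a constant $c_1>0$ on $[-3,5]$. Scale it so that $F$ and its first three derivatives are bounded by $c_0/2$.

Draw $Y$ uniformly from $[0,9)$ and an independent uniform sign $s$. Call a sparse $j$ *active* if $j-Y\in[0,1)+9\mathbb Z$, which has probability $1/9$. Define
$$f(z)=s\Big(F(z-Y)+\sum_{j\text{ active}}P_j(z)\Big).$$
Active indices are congruent modulo $9$, so their intervals $[j-3,j+4]$ are disjoint. On each of these intervals, $F'(\cdot-Y)=c_1$. For small $c_2$, the function $f$ is admissible, $|f'|\le1$, and $3\kappa\le c_1/2$.

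Let $\ell_0$ be the meta-loss of the task $sF(\cdot-Y)$. Given $s$, it is a uniform shift of a periodic function, so $\mathbb E\ell_0'(z)=0$ for every $z$.

Fix $z\in Z$ and condition on $Y$. Adaptation moves $z$ by at most $1$. Hence $\ell'(z)=\ell_0'(z)$ unless $z\in[j-2,j+3]$ for an active $j$. In that case $\ell_0'(z)=sc_1$, which has mean zero over $s$. Write
$$A=c_1+P_j'\in[c_1/2,\,2c_1],\qquad z_\pm=z\pm\theta A(z).$$
Averaging (3) over the sign gives
$$\mathbb E_s\ell'(z)=\frac\kappa2\int_{z_-}^{z_+}p_j(y)\,dy+\theta\kappa\,p_j(z)\,\frac{A(z_-)+A(z_+)}2\ \ge\ \theta\kappa c_1\Big(\frac{p_j(z)}2-\frac1{36}\Big).$$
Now average $\ell'-\ell_0'$ over $Y$, and put $\nu_0=\theta\kappa c_1/36$. Every $z\in Z$ has $\mathbb E\ell'(z)\ge-\nu_0$. If the cell of $z$ is sparse, it is active with probability $1/9$, and then $p_j(z)=1$. For such $z$,
$$\mathbb E\ell'(z)\ge\theta\kappa c_1\Big(\frac1{18}-\frac1{36}\Big)=\nu_0.$$

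*Step 4: mixing.* By the choice of $q$,
$$\frac{c_1c_2}{72}\sqrt{\theta/n}\le\nu_0\le\frac{c_1c_2}{36}\sqrt{\theta/n}.$$
Choose $c_2$ small enough that the lower bound in (11) is at least $2\nu_0$. Use the tasks of Steps 1 and 3 with probability $1/2$ each. The mean derivative is then at least $\nu_0/2$ at every point of $Z$. ∎

### PROOF OF THEOREM 4

We give three random streams, each independent of $J$, on which a part of the bound holds with probability greater than $\delta$. By averaging, each has a fixed realization with the same property. Choosing the stream with the largest bound proves the theorem.

*Window and step length.* Lemma 4 gives $c\min\{T,\ T/W+T/(\rho W)\}$ with probability at least $1/2$.

*Population.* Let $n=\lceil4\delta K\rceil\le K$, and select the $n$ most probable members. Their total probability is at least $4\delta$. At each round, draw a task from Lemma 5, with $Z$ the set of their first coordinates. Let $\nu$ be the lower bound in that lemma. Since $n\le5\max\{1,\delta K\}$,
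$$\nu^2\ge c\min\Big\{1,\ \frac\theta{\delta K}+\frac1{(\delta K)^{4/3}}\Big\}.$$
If $\nu^2<256L'^2/W$, the stream of Lemma 4 already gives $cT\nu^2$. Assume the opposite.

For a selected member, write its derivative at round $t$ as $b_t+\xi_t$, where $b_t\ge\nu$ is the conditional mean given the past. The $\xi_t$ are martingale differences of variance at most $L'^2$. Hence
$$X=\sum_t\Big(\frac1W\sum_ra_r\xi_{t-r}\Big)^2\quad\text{satisfies}\quad\mathbb EX\le\frac{TL'^2}W\le\frac{T\nu^2}{256}.$$
With probability at least $1/2$, we have $X\le T\nu^2/128$. By Lemma 6 and the triangle inequality, the regret of this member is then at least
$$\big(\nu\sqrt{T/32}-\sqrt X\big)^2\ge T\nu^2/128.$$
The deployed member therefore has regret at least $T\nu^2/128$ with probability at least $2\delta$.

*Confidence.* If $\ln(1/\delta)<4$, the first stream suffices, because $T/W\ge1$. Otherwise use the tasks $c_0\sin(\cdot+\phi_t)$ with independent uniform phases. The variables $\zeta_t=\zeta(x_t[1]+\phi_t)$ are independent and identically distributed. By (8), they are symmetric, bounded by $9/8$, and have variance at least $1/3$. In particular, $\mathbb E\zeta_t^4\le4(\mathbb E\zeta_t^2)^2$.

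Cauchy–Schwarz gives
$$DLR_w(T)\ge\frac{c_0^2}T\Big(\sum_tb_t\zeta_t\Big)^2,\qquad\text{where now }b_t=\frac1W\sum_{r\le T-t}a_r.$$
By Lemma 6, $b_t\ge1/4$ for $t\le T'$, where $T'=T-t_0+1\ge T/2$. Let $j=\min\{T',\lfloor\frac14\ln(1/\delta)\rfloor\}$. Choose $j$ disjoint subsets of $[T']$, each of size $\lfloor T'/j\rfloor\ge T/(4j)$.

The sum $S$ of $b_t\zeta_t$ over one subset is symmetric, with $\mathbb ES^2\ge T/(192j)$ and $\mathbb ES^4\le4(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\Big(S\ge\tfrac12\sqrt{\mathbb ES^2}\Big)\ge\frac9{128}.$$
The sum over the remaining rounds is nonnegative with probability at least $1/2$. These $j+1$ events are independent, so they all occur with probability at least $\frac12(9/128)^j>e^{-4j}\ge\delta$. When they do,
$$DLR_w(T)\ge c_0^2\,j/768\ge c\min\{T,\ln(1/\delta)\}.\qquad∎$$

### PROOF OF COROLLARY 3

For $W=\Theta(T)$, Theorem 3 and the trivial bound $L'^2T$ give regret of order at most
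$$\min\Big\{T,\ \Big(1+\frac1\rho\Big)\Lambda+\frac{\theta T}{\delta K}+\frac T{(\delta K)^{4/3}}\Big\}.$$
If $\rho$ or $\delta$ is bounded below, then $(1+1/\rho)\Lambda=O(\ln(1/\delta)+1/\rho)$. Theorem 4 gives the matching lower bound. ∎

**Lemma 6.** *Let $t_0=\lfloor W/2\rfloor+1$. Then $\sum_{r<t_0}a_r\ge W/4$, and at least $T/2$ rounds satisfy $t\ge t_0$. Consequently, if $b_t\ge\nu\ge0$ for $t\in[T]$ and $b_t=0$ for $t\le0$, then*
$$\sum_{t=1}^T\Big(\frac1W\sum_ra_rb_{t-r}\Big)^2\ge\frac{T\nu^2}{32}.$$

*Proof.* We have $W\le w\le T$ and $W(1-\alpha)\le1$. For $0\le r<t_0$, Bernoulli's inequality gives $a_r=\alpha^r\ge1-r/W\ge1/2$. Since $t_0\ge W/2$, the first claim follows. The second is $T-\lfloor W/2\rfloor\ge T/2$. For the third, each round $t\ge t_0$ contributes at least $\nu^2/16$. ∎
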